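# Sharp high-dimensional cost bounds for MLFriends with uniformly distributed live points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sampling with $K$ live points needs about $K$ iterations to compress the prior volume by a factor $e$. With MLFriends, each iteration draws from a union of balls around the live points until the likelihood constraint is met. More live points mean more iterations, but also a tighter region. We ask which $K$ is cheapest, and how low the cost can be. We assume independent uniform live points and a region not clipped by the prior boundary, and let the dimension $d$ grow. For every contour shape, every $K$ and every norm chosen independently of the live points, the cost per $e$-fold is, with probability tending to one, at least $(\frac{9}{16}-o(1))\,\gamma d^3(27/16)^{d/2}$ likelihood evaluations, where $\gamma\approx0.00303$ is explicit. The same holds for the empirical covariance metric if the contour is convex and $K\gg d^2$. On ellipsoidal contours, with that metric and subexponentially many bootstrap rounds, $K=\lceil(9/8)^{d/2}\rceil$ attains the bound within a factor $16/9$. This extends to a run over many $e$-folds, which with high probability coincides with exact nested sampling. Subexponential populations $K\gg d^2$ cost at least $2^{d/2-o(d)}$, so exponentially many live points are exponentially cheaper. The constant $27/16$ comes from the sharp Young convolution inequality.

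**Keywords:** Nested sampling, Monte Carlo algorithms, curse of dimensionality, Young's inequality

## 1 Introduction

Nested sampling (Skilling 2006) computes marginal likelihoods and posterior samples by following a sequence of shrinking likelihood contours. It keeps $K$ live points and repeatedly exchanges the worst one for a prior sample of higher likelihood. One exchange lowers the logarithm of the enclosed prior volume by $1/K$ on average. The statistical error under exact sampling is well understood (Chopin and Robert 2010).

The cost depends on how the likelihood-restricted prior sampling (LRPS) is done (see Buchner 2023a for a review). Region-based methods build a set around the live points and sample from it by rejection. If the acceptance rate is $A$, one $e$-fold of compression costs $C=K/A$ likelihood evaluations. Enclosing ellipsoids (Mukherjee et al. 2006) presuppose a contour shape. MLFriends (Buchner 2016, 2019) avoids this by using a union of equal balls centred on the live points, with a bootstrapped radius.

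This flexibility is known to be expensive. With $K=400$ and cubical contours, Buchner (2016) measured acceptance rates of about 61%, 3% and 0.1% in 2, 7 and 20 dimensions. That paper suggested that other norms might help, and observed that more live points can improve the efficiency by separating modes. Buchner (2026) gave a heuristic analysis of coverage and a heuristic lower bound on $A$ for a box. For fixed $K$, that bound decays as $d^{-d/2+o(d)}$. We know of no earlier upper bound on $A$, and no analysis of the minimum of $K/A$ over $K$.

Unions of balls have also been studied as support estimators (Devroye and Wise 1980), and the mass they cover can be estimated without distributional assumptions (Maurer 2022; Chatterjee et al. 2025). In fixed dimension, isolated sample points disappear when each ball holds of order $\ln K$ points (Penrose 1999; Györfi et al. 2019). Anantharam and Baccelli (2016) studied stationary random unions of balls with exponentially scaled intensity in high dimension. Shao (2014) used rearrangement and the sharp Hausdorff–Young inequality to bound the additive energy of sets, and the same exponential constant appears there.

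In this work, we determine the smallest possible cost of MLFriends in high dimension up to a factor $16/9$. We assume independent uniform live points and an unclipped region. The relevant scale is

$$
C_d^*=\gamma\,d^3\left(\frac{27}{16}\right)^{d/2},\qquad \gamma=\frac{\pi\ln^2(9/8)}{36\,(1-e^{-1})^2}\approx0.00303. \tag{1}
$$

No combination of contour, population size and preselected norm has an asymptotic cost below $\frac9{16}C_d^*$. Ellipsoidal contours, with the empirical covariance metric and subexponentially many bootstrap rounds, have cost $(1+o(1))C_d^*$ at $K=\lceil(9/8)^{d/2}\rceil$.

Section 2 fixes the setting. Section 3 bounds the acceptance rate in every dimension, and Section 4 sharpens this to the order of eq. (1). Section 5 shows that ellipsoids attain this order while being sampled correctly. Section 6 discusses the scope of the results. Appendix A contains a volume calculation.

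## 2 Preliminaries

### 2.1 Assumptions

The prior is uniform on the unit cube, and the likelihood has no plateaus. The *contour* $\Omega\subset\mathbb R^d$ is the set where the likelihood exceeds the current threshold. It is measurable, with volume $V=|\Omega|>0$. Unless stated, it need not be convex or connected.

We do not intersect the proposal region with the cube. This describes the stage of a run at which the region lies inside the cube, so that every proposal costs one likelihood evaluation.

### 2.2 Rejection sampling

For a proposal region $\Omega_P$, the acceptance rate, the missed fraction and the cost per $e$-fold are

$$
A=\frac{|\Omega_P\cap\Omega|}{|\Omega_P|},\qquad M=\frac{|\Omega\setminus\Omega_P|}{V},\qquad C=\frac KA=\frac{K|\Omega_P|}{(1-M)V}. \tag{2}
$$

For an empty region we set $A=0$ and $C=\infty$.

### 2.3 The MLFriends algorithm

Let $\theta^1,\dots,\theta^K$ be the live points, with $K\ge2$. In each of $m\geq1$ independent rounds, $K$ indices are drawn uniformly with replacement. The selected points are the training points of that round, and the others are its validation points. The radius $r_{\max}$ is the largest distance, over all rounds, from a validation point to the nearest training point of the same round. It is zero if there are no validation points. The region is

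$$
\Omega_P=\bigcup_{j=1}^K\{x:\|x-\theta^j\|<r_{\max}\}.
$$

We consider two kinds of metric.

- A **fixed metric** is any norm chosen independently of the live points and the bootstrap draws. It may be tuned with full knowledge of $\Omega$, $K$ and $m$.
- The **learned metric** is $\|x\|=(x^\top S^{-1}x)^{1/2}$, where $S$ is the empirical covariance of the current live points. This is the rule of Buchner (2026, Appendix A.2) for a single cluster, without the lag of one iteration. The resulting region is affinely equivariant.

Put $q=1-e^{-1}$. The number $k$ of training points in a round has mean $qK+O(1)$, and changing one draw changes it by at most one. The bounded differences inequality therefore gives

$$
\Pr\big(|k-\mathbb Ek|>K^{2/3}\big)\le2e^{-2K^{1/3}}. \tag{3}
$$

### 2.4 Binomial point process

**Assumption 1.** The live points are independent and uniform on $\Omega$.

This is their distribution in exact nested sampling, and it is the model of Buchner (2026). We use it throughout, except that Theorem 4 needs it only at the start of the run. We make no approximation concerning boundaries or the dependence between bootstrap rounds.

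Below, $X$ and $Y$ are independent uniform points of $\Omega$. For real $n>1$ and $c\in[0,1]$, define

$$
c_n=\sqrt{1-n^{-2/d}},\quad v(n)=(2-2c_n)^{d/2},\quad \alpha(n)=\Big(\frac{1+c_n}{2}\Big)^{d/2},\quad \Phi(c)=\frac{2}{(1-c)(1+c)^2},
$$

with $\Phi(1)=\infty$. Then

$$
n\,v(n)=\frac1{\alpha(n)},\qquad \frac n{\alpha(n)}=\Phi(c_n)^{d/2}. \tag{4}
$$

The function $\ln\Phi$ is stationary at $c=1/3$ and has second derivative at least 1. Hence

$$
\Phi(c)\ge\tfrac{27}{16}\exp\!\big(\tfrac12(c-\tfrac13)^2\big),\qquad \Phi(\tfrac13)=\tfrac{27}{16},\qquad\Phi(0)=2. \tag{5}
$$

Note that $c_n=1/3$ corresponds to $n=(9/8)^{d/2}$.

### 2.5 Convolution inequalities

For non-negative functions on $\mathbb R^d$, let $I(f_1,f_2,f_3)=\iint f_1(x)f_2(y)f_3(x-y)\,dx\,dy$. The sharp Young inequality (Beckner 1975; Brascamp and Lieb 1976) states that for $a_1,a_2,a_3\in(0,1)$ with sum 2,

$$
I(f_1,f_2,f_3)\le\prod_{i=1}^3\kappa(a_i)^d\,\|f_i\|_{1/a_i},\qquad \kappa(a)^2=\frac{(1-a)^{1-a}}{a^a}. \tag{6}
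$$

The Riesz rearrangement inequality (Lieb and Loss 2001, Theorem 3.7) states that, for three indicator functions, $I$ does not decrease when each set is replaced by the centred Euclidean ball of the same volume.

## 3 Sampling efficiently

In this section, we limit the acceptance rate for arbitrary contours. The balls must be large enough for a validation point to have a neighbour. Young's inequality shows both that this takes a large volume and that smaller balls hardly overlap.

**Lemma 3.1.** *Let $n>1$, and let $B\subset\mathbb R^d$ and $H\subseteq\Omega$ be measurable, with $|B|\le v(n)V$. Then*

$$
\Pr(X-Y\in B,\ Y\in H)\le\frac1n\sqrt{\frac{|H|}{V}}, \tag{7}
$$

$$
\mathbb E\,|(X+B)\cap(Y+B)|\le\frac{|B|}{n}. \tag{8}
$$

*For every measurable $g\geq0$ and every $B$ of finite volume,*

$$
\mathbb E\,g(X-Y)\le(16/27)^{d/4}\,V^{-1/2}\|g\|_2, \tag{9}
$$

$$
\mathbb E\,|(X+B)\cap(Y+B)|\le(16/27)^{d/2}\,V^{-1/2}|B|^{3/2}. \tag{10}
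$$

*Proof.* Write $c=c_n$, $a=1/(1+c)$ and $b=2c/(1+c)$, so that $2a+b=2$. By eq. (6), the probability in eq. (7) is at most

$$
(|H|/V)^{a}\,\big[\kappa(a)^4\kappa(b)^2(2-2c)^b\big]^{d/2}.
$$

We have $\kappa(a)^4=(b/2)^b(1+c)^{2-b}$ and $\kappa(b)^2=b^{-b}\big(\frac{1-c}{1+c}\big)^{1-b}$. The bracket therefore equals $1-c^2=n^{-2/d}$. Since $a\ge1/2$, eq. (7) follows.

The left side of eq. (8) equals $\int_B\Pr(X-Y\in B-z)\,dz$. Applying eq. (7) with $H=\Omega$ to each translate gives eq. (8).

Equation (9) is eq. (6) with exponents $(\frac34,\frac34,\frac12)$, because $\kappa(\frac34)^2=(16/27)^{1/4}$ and $\kappa(\frac12)=1$. By duality, the same exponents show that $g(z)=|B\cap(B+z)|$ satisfies $\|g\|_2\le(16/27)^{d/4}|B|^{3/2}$. Inserting this $g$ into eq. (9) gives eq. (10). ∎

**Theorem 1.** *Let $0<\epsilon<1/4$. Under Assumption 1, let $d$, $\Omega$ and $m$ be arbitrary. Suppose that the metric is fixed, or that it is learned and $K\ge72d^2/\epsilon$. With probability at least $1-4\epsilon$,*

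$$
A\le\frac4\epsilon\,\alpha(K/\epsilon),\qquad\text{and hence}\qquad C\ge\frac{\epsilon^2}{4}\,\Phi(c_{K/\epsilon})^{d/2}\ge\frac{\epsilon^2}{4}\Big(\frac{27}{16}\Big)^{d/2}.
$$

*Proof.* Condition on the bootstrap draws. If there is no validation point, then $A=0$. Otherwise, relabel so that $\theta^1$ is a validation point in some round. Let $\theta^J$ be its nearest neighbour among the other live points, so that $r_{\max}\ge\|\theta^1-\theta^J\|$.

Put $n=K/\epsilon$ and $w=v(n)V$. Let $B$ be the centred open ball of volume $2w/3$ in the metric used. We will construct an index set $G$ and, for $i\neq j$, sets $B_{ij}$ of volume $w$ such that:

1. $B_{ij}$ is independent of $(\theta^i,\theta^j)$, and $B\subseteq B_{ij}$ whenever $i,j\in G$;
2. $|G|\ge3K/4$;
3. $1,J\in G$ with probability at least $1-\epsilon$.

**Construction.** For a fixed metric, let $G$ contain all indices and let $B_{ij}$ be the ball of volume $w$.

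For the learned metric, let $z_i$ be $\theta^i$ minus the sample mean. Put $W=\sum_i z_iz_i^\top$ and $h_i=z_i^\top W^{-1}z_i$, so that $\sum_i h_i=d$. Rescaling the norm does not change $\Omega_P$, so we take $\|x\|^2=x^\top W^{-1}x$. Let $G=\{i:h_i\le1/(8d)\}$. At most $8d^2\le K/4$ indices are excluded, which gives property 2.

Let $W_{ij}$ be the scatter matrix of the other $K-2$ points about their own mean. Since $z_iz_i^\top\preceq h_iW$,

$$
0\preceq W-W_{ij}=z_iz_i^\top+z_jz_j^\top+\frac{(z_i+z_j)(z_i+z_j)^\top}{K-2}\preceq2(h_i+h_j)W.
$$

Thus $(1-\frac1{2d})W\preceq W_{ij}\preceq W$ for $i,j\in G$. It follows that $B$ lies in a centred Mahalanobis ball for $W_{ij}$ of volume at most $(1-\frac1{2d})^{-d/2}|B|\le\sqrt2\,|B|<w$. Taking $B_{ij}$ to be the ball for $W_{ij}$ of volume $w$ gives property 1.

Since $\mathbb Eh_1=d/K$, we have $h_1\le1/(72d)$ with probability at least $1-\epsilon$. Some $l\ne1$ always has $h_l\le d/(K-1)\le1/(72d)$. When both hold,

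$$
\sqrt{h_J}\le\|z_1\|+\|z_1-z_J\|\le\|z_1\|+\|z_1-z_l\|\le\frac3{\sqrt{72d}},
$$

so $J\in G$. This gives property 3.

**Radius.** If $1,J\in G$ and $r_{\max}$ is smaller than the radius of $B$, then $\theta^1-\theta^j\in B_{1j}$ for some $j\neq1$. By eq. (7), applied conditionally on $B_{1j}$, this has probability at most $K/n=\epsilon$. With probability at least $1-2\epsilon$, the region therefore contains every $\theta^i+B$.

**Volume.** On that event,

$$
|\Omega_P|\ge|G|\,|B|-\sum_{i<j}|(\theta^i+B_{ij})\cap(\theta^j+B_{ij})|.
$$

The first term is at least $Kw/2$. By eq. (8), the sum has mean at most $\epsilon Kw/2$, so it exceeds $Kw/4$ with probability at most $2\epsilon$. Outside the exceptional events, $|\Omega_P|\ge Kw/4=\epsilon V/(4\alpha(n))$. Equations (2), (4) and (5) complete the proof. ∎

**Corollary 3.1.** *Let $d\to\infty$ with $c_K\to c\in[0,1]$. Suppose that the metric is fixed, or that it is learned and $K/d^2\to\infty$. Then $\Pr(C\ge b^{d/2})\to1$ for every $0<b<\Phi(c)$. In particular, $K=e^{o(d)}$ implies $C\ge2^{d/2-o(d)}$ with probability tending to one.*

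*Proof.* Apply Theorem 1 with $\epsilon=1/d$ for a fixed metric and $\epsilon=\max(1/d,72d^2/K)$ for the learned metric. In both cases $\epsilon\to0$ and $\epsilon^{1/d}\to1$, so $c_{K/\epsilon}\to c$. ∎

**Remark 1 (Some restriction on the metric is necessary).** Let $\Omega$ be the unit ball, with $d\geq2$ and $m=1$. Take the norm whose unit ball has semi-axis $2\sqrt d$ along $\theta^1$ and semi-axes $(1-1/d)^{-1/2}$ across it. Centred at $\theta^1$, this ellipsoid contains $\Omega$, and its volume is at most $2\sqrt{ed}\,V$. If $\theta^1$ is a training point, then $r_{\max}\le1$. The norm then depends only on training points, so $M\le1/2$ except with probability $2^{-(K-k)}$. This gives $C\le4\sqrt{ed}\,K^2$. An unrestricted metric can thus turn MLFriends into an enclosing-ellipsoid method.

The exponential rate is not caused by the bootstrap or by the sharp edges of the balls. It applies to any preselected kernel placed on the live points.

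**Proposition 3.1.** *Let $\psi$ be a probability density chosen independently of the live points. Draw proposals from $K^{-1}\sum_j\psi(x-\theta^j)$, and accept them with any probability depending on $x$ and the live points. Let $A$ be the acceptance rate. For $t>0$, consider the event that $K/A\le t$ and that the law of an accepted point is within total variation distance $1/2$ of the uniform law on $\Omega$. Under Assumption 1, this event has probability at most $2\sqrt t\,(16/27)^{d/4}$.*

*Proof.* On this event, the density of an accepted point is at most $tK^{-2}\sum_j\psi(x-\theta^j)$. With $g=\min(1,tV\psi/K^2)$, the total variation condition gives

$$
\frac12\le\int_\Omega\min\Big(\frac1V,\ \frac t{K^2}\sum_j\psi(x-\theta^j)\Big)dx\le\sum_j\frac1V\int_\Omega g(x-\theta^j)\,dx.
$$

We have $\|g\|_2^2\le\|g\|_1\le tV/K^2$. By eq. (9), the right side has mean at most $\sqrt t\,(16/27)^{d/4}$. Markov's inequality gives the claim. ∎

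## 4 Sampling at minimal cost

In this section, we recover the factor $d^3$ in eq. (1). The lemmas concern the regime

$$
d\to\infty,\qquad c_K\to c\in(0,1). \tag{R}
$$

Here $\ln K$ is of order $d$, so every power of $d$ is $K^{o(1)}$. For fixed $\lambda>0$, define $\beta$, $\Lambda$ and a radius $r_\lambda$ by

$$
\beta=\frac{1+c_K}{2c_K},\qquad \Lambda=\frac{\sqrt{2\pi d}\,\ln K}{q}\cdot\frac{c_K(1-c_K)}{\sqrt{1-c_K^2}},\qquad r_\lambda^d=(\lambda\Lambda)^\beta\,v(K). \tag{11}
$$

Then $\Lambda$ is of order $d^{3/2}$, and $r_\lambda\to\sqrt{2-2c}$.

Let $p(t,r)$ be the fraction of the Euclidean unit ball that lies within distance $r$ of a point of norm $t$. It is non-increasing in $t$. Let $\bar p(r)$ be the probability that two independent uniform points of the unit ball are within distance $r$. The following lemma is proved in Appendix A.

**Lemma 4.1.** *In regime (R), for fixed $\lambda>0$:*

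- *(a) $r_\lambda^d=v(n)$ for some $n=K^{1-o(1)}$;*
- *(b) $qK\,p(1-y/d,r_\lambda)\sim\lambda\,e^{y/(2\beta)}\ln K$, uniformly for $0\le y\le4\ln d$;*
- *(c) $qK\,\bar p(r_\lambda)\sim(1+c)\lambda\ln K$;*
- *(d) $K\,p(t,r_\lambda)\to0$ for every fixed $t>1$.*

Next we show that some validation point is isolated until the balls hold about $\ln K$ training points. In high dimension, a single training point can cover a large part of the contour, which obstructs a direct variance bound. Equation (7) lets us remove such points for any contour.

**Lemma 4.2.** *In regime (R), fix $\delta\in(0,1)$. Let $B$ be a centred open ball of a fixed metric, with $|B|\le v(n)V$ and $n=K^{1-o(1)}$. Put $\phi(x)=\Pr(x-Y\in B)$ and*

$$
D_0=\{x\in\Omega:qK\phi(x)\le(1-\delta)\ln K\}.
$$

*If $|D_0|/V$ is bounded away from zero, then $r_{\max}$ is at least the radius of $B$ with probability at least $1-K^{-\delta/5+o(1)}$.*

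*Proof.* Condition on the draws of the first round. By eq. (3), we may assume $k=(q+o(1))K$. Put $\eta=K^{-\delta/5}$ and

$$
H=\{y\in\Omega:\phi(y)>\eta^{-4}/n\}.
$$

Equation (7) gives $\mathbb E\phi(X)\le1/n$, so $|H|\le\eta^4V$. Write $\phi=\phi_0+\phi_1$, where $\phi_1(x)=\Pr(x-Y\in B,\ Y\in H)$. A second use of eq. (7) gives $\mathbb E\phi_1(X)\le\eta^2/n$. Hence

$$
D=\{x\in D_0:K\phi_1(x)\le\eta\}
$$

satisfies $|D_0\setminus D|/V\le K\eta/n\to0$.

Let $UV$ be the volume of the part of $D$ not covered by the sets $\theta^j+B$ around training points. Define $U_0\ge U$ in the same way, using only training points outside $H$. Then

$$
\mathbb EU_0=\frac1V\int_D(1-\phi_0)^k\ge K^{-1+\delta-o(1)}. \tag{12}
$$

For large $d$, Bernoulli's inequality gives $(1-\phi)^k\ge(1-2\eta)(1-\phi_0)^k$ on $D$. Therefore

$$
\mathbb E(U_0-U)\le2\eta\,\mathbb EU_0. \tag{13}
$$

Deleting training point $j$ increases $U_0$ by some $\Delta_j\ge0$. Since $B$ is symmetric and points in $H$ are ignored, $\Delta_j\le\eta^{-4}/n$. The sum of the $\Delta_j$ measures the part of $D$ covered exactly once by training points outside $H$, so

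$$
\mathbb E\sum_j\Delta_j=\frac1V\int_Dk\phi_0(1-\phi_0)^{k-1}\le2\ln K\cdot\mathbb EU_0.
$$

The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives $\operatorname{Var}U_0\le\sum_j\mathbb E\Delta_j^2$. With eq. (12),

$$
\frac{\operatorname{Var}U_0}{(\mathbb EU_0)^2}\le\frac{2\ln K}{\eta^4\,n\,\mathbb EU_0}\le\eta K^{o(1)}.
$$

By Chebyshev's inequality, and Markov's inequality applied to eq. (13), we have $U\ge\frac12\mathbb EU_0$ except with probability $\eta K^{o(1)}$. Given such training points, the $K-k$ independent validation points all avoid the uncovered set with probability at most $\exp(-K^{\delta-o(1)})$. A validation point in that set forces the claimed radius. ∎

**Lemma 4.3.** *In regime (R), let $\Omega$ be convex with covariance $\Sigma$, and use the learned metric. Let $R$ be the radius obtained from the same bootstrap draws in the Mahalanobis norm of $\Sigma$. For large $d$, with probability at least $1-K^{-3}$, the region $\Omega_P$ lies between the unions of $\Sigma$-balls around the live points with radii $Re^{-2/d^2}$ and $Re^{2/d^2}$.*

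*Proof.* By affine equivariance, assume that $X$ has mean zero and $\Sigma=I$. Then $|X|\le\sqrt{d(d+2)}$ (Kannan et al. 1995, Theorem 4.1). By Hoeffding's inequality, all first and second empirical coordinate moments are within $K^{-1/3}$ of their means, except with probability $\exp(-K^{1/3-o(1)})$. The matrix $S-I$ then has operator norm at most $K^{-1/3+o(1)}$. The two norms, and hence the two radii, differ by a factor at most $e^{1/d^2}$. ∎

For fixed $\lambda<\lambda'$, the quantity $\ln(r_{\lambda'}/r_\lambda)$ is of order $1/d$. The factors in Lemma 4.3 can therefore be absorbed into an arbitrarily small change of $\lambda$.

**Theorem 2.** *Under Assumption 1, let $d\to\infty$, with $\Omega$, $K$ and $m$ depending arbitrarily on $d$. Suppose that the metric is fixed, or that it is learned, $\Omega$ is convex and $K/d^2\to\infty$. Then, for every $\epsilon>0$,*

$$
\Pr\big(C\ge(\tfrac9{16}-\epsilon)\,C_d^*\big)\to1.
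$$

*Proof.* It suffices to treat subsequences along which $c_K\to c\in[0,1]$. If $c\ne1/3$, then $\Phi(c)>27/16$ and Corollary 3.1 applies. Assume now that $c=1/3$.

Consider first a fixed metric. Fix $\lambda<3/4$, and let $B$ be the centred open ball of volume $r_\lambda^dV$. The Riesz inequality and Lemma 4.1(c) give

$$
qK\,\mathbb E\phi(X)\le qK\,\bar p(r_\lambda)=\big(\tfrac43\lambda+o(1)\big)\ln K.
$$

Choose $\delta>0$ with $\frac43\lambda<1-\delta$. By Markov's inequality, $|D_0|/V$ is bounded away from zero. Lemmas 4.1(a) and 4.2 show that $\Omega_P\supseteq\bigcup_j(\theta^j+B)$ with probability tending to one. For the learned metric, apply this argument to the norm of $\Sigma$ with a slightly larger $\lambda$. Lemma 4.3 then gives the same inclusion, with $B$ a $\Sigma$-ball.

By eq. (10), the pairwise overlaps of these balls have expected total volume at most

$$
K|B|\cdot\big(\tfrac{16}{27}K^{2/d}\,r_\lambda\big)^{d/2}.
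$$

The expression in parentheses tends to $\frac{16}{27}\cdot\frac98\cdot\frac2{\sqrt3}<1$. With probability tending to one, we thus have $|\Omega_P|\ge(1-o(1))K|B|$, and

$$
C\ge(1-o(1))\,K^2r_\lambda^d=(1-o(1))\,(\lambda\Lambda)^\beta\,\Phi(c_K)^{d/2}.
$$

Put $x=c_K-1/3$, which tends to zero. Then $\beta=2+O(|x|)$. Since $\ln K\sim\frac d2\ln\frac98$, eq. (11) gives $\Lambda^2\sim\gamma d^3$. With eq. (5),

$$
C\ge(\lambda^2-o(1))\,C_d^*\exp\!\big(\tfrac14dx^2-O(|x|\ln d)\big).
$$

The exponent is at least $-O((\ln d)^2/d)$, which tends to zero. Letting $\lambda\uparrow3/4$ completes the proof. ∎

## 5 Sampling correctly

In this section, we show that ellipsoidal contours attain the cost $C_d^*$. A low cost is only useful if the region covers the contour, so we also bound the missed fraction. We begin with a crude bound that fails very rarely.

**Lemma 5.1.** *In regime (R), with the learned metric, $\Pr(M>d^4/K)\le K^{-3}$ for large $d$.*

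*Proof.* Condition on the draws and the training points of the first round. By eq. (3), we may assume that there are $n_v\ge K/3$ validation points. For a symmetric matrix $Q$, let

$$
F_Q=\{x\in\Omega:(x-\theta^j)^\top Q(x-\theta^j)>1\text{ for all training points }\theta^j\}.
$$

Which of $2n_v$ given points belong to $F_Q$ is determined by at most $K^2$ linear inequalities in the $d(d+1)/2$ entries of $Q$. The number of possible subsets is therefore at most $\Pi=(K^2+1)^{d(d+1)/2}=e^{O(d^3)}$.

We use the $\epsilon$-net bound (Blumer et al. 1989). For $\epsilon n_v\ge8$, it bounds by $2\Pi\,2^{-\epsilon n_v/2}$ the probability that some member of the class has mass above $\epsilon$ but contains none of $n_v$ independent points. For $\epsilon=d^4/K$, this is $o(K^{-3})$.

Finally, take $Q=S^{-1}/r_{\max}^2$. The set $F_Q$ contains no validation point, and it contains $\Omega\setminus\Omega_P$ up to a null set. ∎

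**Theorem 3.** *Under Assumption 1 and in regime (R), let $\Omega$ be an ellipsoid. Use the learned metric and $m=e^{o(d)}$ rounds. Then $\mathbb EM\le K^{-1.04}$ for large $d$, and*

$$
A/A^*\to1\ \text{ in probability},\qquad\text{where } A^*=\Lambda^{-\beta}\alpha(K).
$$

*In particular, $C^{2/d}\to\Phi(c)$ in probability. For $K=\lceil(9/8)^{d/2}\rceil$, we have $C/C_d^*\to1$ in probability.*

*Proof.* By affine equivariance, let $\Omega$ be the unit ball. Let $R$ be the Euclidean bootstrap radius, and let $\Omega_\lambda$ be the union of Euclidean balls of radius $r_\lambda$ around the live points.

**Radius.** Every point of $\Omega$ has a fraction at least $p(1,r_\lambda)$ of $\Omega$ within distance $r_\lambda$. A union bound over rounds and validation points, with eq. (3) and Lemma 4.1(b), gives

$$
\Pr(R>r_\lambda)\le K^{1-\lambda+o(1)}. \tag{14}
$$

Now let $\lambda<1$ and $0<\delta<1-\lambda$. By Lemma 4.1(b), the set $D_0$ for the radius $r_\lambda$ contains the shell $\{x\in\Omega:|x|\ge1-y/d\}$ for a small fixed $y>0$. The volume fraction of this shell tends to $1-e^{-y}>0$. Lemma 4.2 gives

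$$
\Pr(R<r_\lambda)\le K^{-\delta/5+o(1)}. \tag{15}
$$

Together with Lemma 4.3, these bounds show that $\Omega_\lambda\subseteq\Omega_P\subseteq\Omega_{\lambda'}$ with probability tending to one, whenever $\lambda<1<\lambda'$.

**Volume.** Let $Z$ be an independent uniform point of the centred ball of radius $r_\lambda$. Counting the part of each ball that meets no other gives, for every $t$,

$$
0\le\mathbb E\Big[1-\frac{|\Omega_\lambda|}{Kr_\lambda^dV}\Big]\le\Pr(|\theta^1+Z|<t)+K\,p(t,r_\lambda).
$$

In probability, $|\theta^1|\to1$, $|Z|^2\to2-2c$ and $\langle\theta^1,Z\rangle\to0$. For fixed $t\in(1,\sqrt{3-2c})$, both terms on the right tend to zero, the second by Lemma 4.1(d). The quantity in the expectation is non-negative, so it tends to zero in probability. Since $Kr_\lambda^d=\lambda^\beta/A^*$, letting $\lambda,\lambda'\to1$ yields

$$
A^*|\Omega_P|/V\to1\quad\text{in probability}. \tag{16}
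$$

**Coverage.** Use eq. (15) with $\lambda=0.72$ and $\delta=1/4$, together with Lemma 4.3. Then $\Omega_P\supseteq\Omega_{0.7}$ outside an event of probability at most $K^{-1/20+o(1)}$. The expected fraction missed by $\Omega_{0.7}$ is at most $(1-p(1,r_{0.7}))^K=K^{-0.7/q+o(1)}$, and $0.7/q>1.1$. Using Lemma 5.1 on the exceptional event,

$$
\mathbb EM\le K^{-1.1}+\frac{d^4}{K}\,K^{-1/20+o(1)}+K^{-3}\le K^{-1.04}.
$$

Equations (2) and (16) now give $A/A^*\to1$. By eq. (4), $K/A^*=\Lambda^\beta\Phi(c_K)^{d/2}$. For $K=\lceil(9/8)^{d/2}\rceil$ we have $c_K=1/3+O(1/K)$, so this expression is asymptotic to $C_d^*$. ∎

Thus the function $\alpha$ in Theorem 1 is sharp up to a power of $d$ throughout regime (R). The missed fraction is also small enough to carry the result through many iterations. In each iteration, the region is built from the $K$ live points and the worst point is discarded. Uniform proposals are then drawn from the region until one exceeds the new threshold.

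**Theorem 4.** *Let $K$, $m$ and the metric be as in Theorem 3. Suppose that Assumption 1 holds at some threshold, and that all contours from that threshold on are ellipsoids. Run $N$ further iterations, where $K\le N\le K^{1.03}$, and let $T$ be the number of likelihood evaluations.*

*For large $d$, the run can be coupled with exact nested sampling so that all $N$ new points agree with probability at least $1-3NK^{-1.04}$. Moreover, $A^*T/N\to1$ in probability. For $K=\lceil(9/8)^{d/2}\rceil$, the cost per $e$-fold $KT/N$ is therefore asymptotic to $C_d^*$ in probability.*

*Proof.* Run exact nested sampling. At each iteration $i$, build a region $\Omega_{P,i}$ using fresh bootstrap draws. Let $\Omega^{(i)}$ and $\Omega^{(i+1)}$ be the contours before and after the discard. Given $\Omega^{(i)}$, the live points in random order satisfy Assumption 1, and $|\Omega^{(i+1)}|/|\Omega^{(i)}|\sim\mathrm{Beta}(K,1)$ (Skilling 2006). This ratio is below $1-d^2/K$ with probability at most $e^{-d^2}$. By Theorem 3, the new point falls outside $\Omega_{P,i}$ with probability at most $2K^{-1.04}+e^{-d^2}\le3K^{-1.04}$.

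Conditionally on falling inside, the new point is uniform on $\Omega_{P,i}\cap\Omega^{(i+1)}$, which is its law under MLFriends. Let MLFriends copy the exact run until the first point falls outside, and use its own draws from then on. A union bound proves the coupling statement.

Along the exact run, put $\xi_i=A^*|\Omega_{P,i}|/|\Omega^{(i)}|$. By affine equivariance these variables have a common law, and by eq. (16) they tend to 1 in probability. Equation (14) with $\lambda=4$ and Lemma 4.3 give $\Pr(\xi_i>5^\beta)\le K^{-3+o(1)}$. Hence, with probability tending to one, all $\xi_i$ are at most $5^\beta$. Bounded convergence gives $\mathbb E|\min(\xi_i,5^\beta)-1|\to0$, so $N^{-1}\sum_i\xi_i\to1$ in probability.

Let $\mu_i=|\Omega_{P,i}|/|\Omega_{P,i}\cap\Omega^{(i+1)}|$. By Lemma 5.1 and the bound on the volume ratios, $A^*\mu_i=(1+o(1))\xi_i$ uniformly in $i$, with probability tending to one. The coupling transfers these statements to the MLFriends run.

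Given the regions and accepted points of that run, the numbers of proposals are independent geometric variables with means $\mu_i$. With probability tending to one, $A^*T/N$ thus has conditional mean $1+o(1)$ and conditional variance $O(1/N)$. Chebyshev's inequality completes the proof. ∎

**Remark 2 (Gaussian likelihoods).** With probability tending to one, every region in this proof lies within the threefold enlargement of its contour about its centre, because $r_5<2$ for large $d$. Such enlargements of nested ellipsoids are nested. For a Gaussian likelihood, Theorem 4 therefore also holds with clipping to the prior cube, provided that the enlarged starting contour lies in the cube.

## Connection to snowballing nested sampling

Snowballing nested sampling (Buchner 2023b) starts with few live points and then increases their number. Buchner (2026) suggests combining it with MLFriends. One would expect the small initial populations to be the cheap ones.

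Under Assumption 1, this fails in high dimension. Consider ellipsoidal contours, the learned metric and $m=e^{o(d)}$. Theorem 3 gives the following limits, and Corollary 3.1 gives the first row.

| Live points $K$ | $C^{1/d}$ as $d\to\infty$ |
|---|---|
| subexponential, $K\gg d^2$ | at least $\sqrt2\approx1.414$ |
| $(9/8)^{d/2}\approx1.061^d$ | $3\sqrt3/4\approx1.299$ |
| $(4/3)^{d/2}\approx1.155^d$ | $4/3\approx1.333$ |
| $\big(\frac{1+\sqrt5}2\big)^{d/2}\approx1.272^d$ | $\sqrt2\approx1.414$ |

For $c>0$, the inequality $\Phi(c)<2$ is equivalent to $c^2+c<1$. Every population $K=\lceil b^{d/2}\rceil$, with fixed $b$ strictly between 1 and the golden ratio, is therefore exponentially cheaper per $e$-fold than those in the first row.

## 6 Discussion

MLFriends adapts to an unknown contour by centring its balls on the live points. We have quantified the cost of this choice for uniform live points and unclipped regions. The least cost per $e$-fold has order $d^3(27/16)^{d/2}$. No preselected norm and no contour can lower it by more than a constant factor, and no preselected kernel can lower its exponential rate. Ellipsoidal contours attain this order with the empirical covariance metric. By Corollary 3.1, approaching the optimal rate with the metrics covered there requires $K^{2/d}\to9/8$.

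The results have four restrictions. First, a factor $16/9$ separates Theorems 2 and 3. The Riesz inequality controls the average number of neighbours. The radius on an ellipsoid is set by points near the boundary, which at the optimum have $3/4$ as many. We do not know whether another contour or norm can exploit this gap.

Second, the lower bounds concern a population satisfying Assumption 1 and a region inside the prior cube. They do not describe early iterations, where clipping saves evaluations, or runs whose live points are no longer uniform. We count likelihood evaluations only, and not distance computations.

Third, for the learned metric we need $K\gg d^2$, and Theorem 2 also needs convexity. We have not analysed covariances pooled over several detected clusters. Remark 1 shows that the lower bound cannot hold for all learning rules.

Fourth, the sharp results are asymptotic. Theorem 1 holds in every dimension, but it is numerically weak for the ten or so parameters at which MLFriends is normally used. The optimal $K$ should not be read as a tuning rule for that range.

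## Appendix A Intersection of two balls

*Proof of Lemma 4.1.* Consider the unit ball and a ball of radius $r$ whose centre has norm $t$. Put

$$
a=\frac{1+t^2-r^2}{2t},\qquad b=t-a,\qquad s=s(t,r)=\sqrt{1-a^2}.
$$

When $a,b,s>0$, the intersection consists of two caps on a common disc of radius $s$. This disc is at distances $a$ and $b$ from the two centres. With $V_d$ the volume of the unit ball,

$$
p(t,r)=\frac{V_{d-1}}{V_d}\sum_{\ell=a,b}\int_0^\infty(s^2-2\ell z-z^2)_+^{(d-1)/2}\,dz.
$$

Substitute $z=s^2u/(\ell d)$ and use $V_{d-1}/V_d\sim\sqrt{d/(2\pi)}$. Dominated convergence gives

$$
p(t,r)\sim\frac{s^{d+1}}{\sqrt{2\pi d}}\Big(\frac1a+\frac1b\Big), \tag{A1}
$$

uniformly while $a$, $b$ and $s$ stay bounded away from zero.

At $t=1$ and $r=\rho:=\sqrt{2-2c_K}$, we have $a=c_K$, $b=1-c_K$ and $s^d=1/K$. Equations (A1) and (11) give $qK\,p(1,\rho)\sim\Lambda^{-1}\ln K$. At the same point, $\partial_ta=1-c_K$ and $\partial_ra=-\rho$. Therefore

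$$
\frac{\partial\ln s}{\partial t}=-\frac{c_K}{1+c_K}=-\frac1{2\beta},\qquad \frac{\partial\ln s}{\partial\ln r}=\frac{2c_K}{1+c_K}=\frac1\beta. \tag{A2}
$$

By definition, $d\ln(r_\lambda/\rho)=\beta\ln(\lambda\Lambda)=O(\ln d)$. Taylor expansion gives, uniformly for $0\le y\le4\ln d$,

$$
s(1-y/d,r_\lambda)^d=\frac{\lambda\Lambda}{K}\exp\Big(\frac y{2\beta}+O\Big(\frac{(\ln d)^2}{d}\Big)\Big). \tag{A3}
$$

With eq. (A1), this proves (b). The identity $r_\lambda^d=v(n)$ holds for $n=s(1,r_\lambda)^{-d}$. By eq. (A3), $n\sim K/(\lambda\Lambda)$, which proves (a).

For (c), split the unit ball at radius $1-4(\ln d)/d$. The inner part has volume fraction at most $d^{-4}$. By eq. (7), it contributes at most $d^{-2}/n=o(K^{-1}\ln K)$ to $\bar p(r_\lambda)$. By (b), the contribution of the outer part to $qK\bar p(r_\lambda)/(\lambda\ln K)$ is asymptotic to

$$
\int_0^{4\ln d}(1-y/d)^{d-1}e^{y/(2\beta)}\,dy\ \longrightarrow\ \Big(1-\frac c{1+c}\Big)^{-1}=1+c.
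$$

For (d), the first derivative in eq. (A2) has a negative limit. For fixed $t>1$ sufficiently close to 1, we therefore have $\lim s(t,r_\lambda)<\sqrt{1-c^2}=\lim K^{-1/d}$. Equation (A1) gives $K\,p(t,r_\lambda)\to0$. Monotonicity in $t$ extends this to every $t>1$. ∎
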